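\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,float,algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{One inner step per Newton step: total complexity of the monotone Newton-GADI method for complex algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}
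We bound the total number of inner iterations of the Newton-ADI method, and of its relaxed version Newton-GADI, for the complex Riccati equation $A^*X+XA-XBB^*X+Q=0$ with $m$ inputs. We assume that a stabilizing solution exists, that each inner iteration starts from the current Newton iterate, and that the initial matrix is stabilizing with a negative semi-definite residual. One exact Newton step from any stabilizing matrix provides such a start. No forcing terms are then needed: the iterates decrease and stay stabilizing for any number of inner steps. Given a spectral set $\Omega$ of the optimal closed-loop matrix, we construct shifts for which one inner step per Newton step reduces the error by a factor $\varepsilon$ in $O(mJ\log(2J\kappa/\varepsilon))$ steps in total. Here $J$ is a covering number of $\Omega$ and $\kappa$ is a condition number. Suppose that $\Omega$ is connected, is not too small, and extends far enough to the left for the initial error. Then, for small $\varepsilon$, this count is within a factor $O(m)$ of what optimally shifted ADI needs in the worst case for a \emph{single Lyapunov equation} with spectrum in $\Omega$. If $\Omega$ lies in a fixed sector around the negative axis, a fixed schedule of real shifts needs $O(\min\{m,L\}L^2)$ steps, where $L=\log(2\kappa/\varepsilon)$.

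\section{Introduction}

We study the complex continuous-time algebraic Riccati equation (CARE)
\begin{align}
\calR(X):=A^*X+XA-XKX+Q=0,\qquad K=BB^*,
\label{eq:care}
\end{align}
with $A\in\bbC^{n\times n}$, $B\in\bbC^{n\times m}$ and $Q=Q^*$. Our standing assumption is that \eqref{eq:care} has a Hermitian solution $X_*$ for which the closed-loop matrix
\[
S=A-KX_*
\]
is stable. This holds if $Q\ge0$, $(A,B)$ is stabilizable and $(A,Q)$ is detectable \cite{LR}. In that case the feedback $u=-B^*X_*p$ minimizes $\int_0^\infty(p^*Qp+u^*u)\,dt$ subject to $\dot p=Ap+Bu$.

Kleinman \cite{Kl} proved that the Newton method for \eqref{eq:care} converges from every stabilizing initial matrix. Each step is a Lyapunov equation. For large problems it is solved approximately by the alternating-direction implicit (ADI) iteration \cite{Wa,BLP}, so the cost is governed by the total number of inner steps. Feitzinger, Hylla and Sachs \cite{FHS} proved local convergence of the inexact method under forcing conditions, and global convergence under definiteness conditions on the inner residuals. Saak and Werner \cite{SW} point out that low-rank solvers cannot guarantee the latter, so that the method may break down. The line-search analysis in \cite{BHSW} assumes that the iterates remain stabilizing, and \cite{PBJ} treats sufficiently small errors. Warm starts for low-rank ADI are developed in \cite{SS}, and the exact iteration is extended to unbounded control operators in \cite{Re}.

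Li, Jiang and Zhang \cite{LJZ} use the generalized ADI (GADI) scheme of \cite{JSZ} as the inner solver and start it from the current Newton iterate. They analyze the inner iteration within one Newton step and propose the shift $\|A-KX_k\|_2$. In one of their tests an inexact run fails until the forcing terms are tightened. They leave the further study of parameter selection and of low-rank problems open.

For one Lyapunov equation, the optimal number of ADI steps is determined by a Zolotarev problem \cite{Go,BT}. For the CARE, error bounds in terms of rational functions of $S$ are known for the Cayley subspace iteration, which is equivalent to RADI \cite{LS,MOR,RADI}. These are not Newton methods. We know of no corresponding global bound for Newton-ADI. The obstacle is that the matrices $A-KX_k$ change with $k$, and their spectra may be far from that of $S$.

We prove such a bound for the warm-started scheme of \cite{LJZ}, with complex shifts allowed. All results assume that $A-KX_0$ is stable and $\calR(X_0)\le0$.
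\begin{itemize}
\item For all shifts in the right half-plane, all relaxation parameters in $[0,2)$ and all inner stopping rules, the iterates decrease and are stabilizing. Apart from finite termination, they converge to $X_*$ exactly when a Blaschke-type series diverges (Theorem \ref{thm:conv}).
\item Given a spectral set $\Omega$ for $S$, we construct a list of $J$ shifts with which $O(mJ\log(2J\kappa/\varepsilon))$ inner steps in total reduce the error by the factor $\varepsilon$. This is the main result, Theorem \ref{thm:main}, where $\kappa$ is defined. The relaxation parameter is regarded as fixed in all $O(\cdot)$ statements. For sectors the shifts are real and can be scheduled in advance (Corollary \ref{cor:sector}).
\item Let $\Omega$ be connected, with $J\ge5$ and $\max_\Omega|\re z|\ge\|K\|\,\|X_0-X_*\|$. For small $\varepsilon$ the bound is then optimal up to a factor $O(m)$, and the lower bound already holds for $K=0$ (Theorem \ref{thm:lower} and Remark \ref{rem:opt}).
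\end{itemize}
Under these conditions, and for a bounded number of inputs, the whole Newton process has the same worst-case order of cost as one Lyapunov solve by ADI.

The proof never estimates the spectra of the matrices $A-KX_k$. We show that one GADI step achieves a computable fraction of one step of an optimal control recursion that involves only $S$. The missing fraction is paid for by a decrease of $\tr(B^*X_kB)$. If the shifts are used in order of decreasing real part, a rational test function shows that the remaining budget is always proportional to the current real part.

Two ingredients are borrowed. Monotonicity of truncated Newton methods from a one-sided start goes back to \cite{OR}, and appears in modified policy iteration \cite{PS}. The control interpretation of Riccati ADI steps through Takenaka--Malmquist functions, together with the non-Blaschke condition, is taken from \cite{MOR}.

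Section \ref{sec:alg} contains the iteration schemes, their convergence analysis and the selection of parameters. Section \ref{sec:ex} works out three examples, and Section \ref{sec:concl} concludes.

We write $\bbC_-$ and $\bbC_+$ for the open left and right half-planes, and $\|\cdot\|$ for the Euclidean and spectral norms. A matrix is stable if its eigenvalues lie in $\bbC_-$. Inequalities between Hermitian matrices refer to the semi-definite order, and $E[x]=x^*Ex$. For $\alpha\in\bbC_+$ we put
\[
c_\alpha(z)=\frac{z+\bar\alpha}{z-\alpha},\qquad
d_\alpha(z)=\frac{1+c_\alpha(z)}2=\frac{z-\ii\im\alpha}{z-\alpha},\qquad
e_\alpha(z)=\frac{\sqrt{2\re\alpha}}{z-\alpha}.
\]
For $\re z\le0$ we have
\begin{align}
|c_\alpha(z)|^2+2|\re z|\,|e_\alpha(z)|^2=1,\qquad |c_\alpha(z)|\le1,\qquad |d_\alpha(z)|\le1.
\label{eq:cde}
\end{align}

\section{Newton-GADI algorithms}
\label{sec:alg}

\subsection{Iteration schemes}

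For Hermitian $X$ and $Y$, the linearization of $\calR$ at $X$ is
\begin{align}
\calL_X(Y)=(A-KX)^*Y+Y(A-KX)+XKX+Q=\calR(Y)+(Y-X)K(Y-X).
\label{eq:lin}
\end{align}
Subtracting $\calL_X(X_*)$ gives
\begin{align}
(A-KX)^*(Y-X_*)+(Y-X_*)(A-KX)=\calL_X(Y)-(X-X_*)K(X-X_*).
\label{eq:err}
\end{align}
An exact Newton step solves $\calL_{X_k}(X_{k+1})=0$. We set
\[
A_k=A-KX_k,\qquad E_k=X_k-X_*.
\]
(The matrix called $A_k$ in \cite{LJZ} has the opposite sign.) For a shift $\alpha_k\in\bbC_+$ and a relaxation parameter $\omega_k\in[0,2)$, the GADI scheme is
\[
\begin{cases}
(\bar\alpha_kI-A_k^*)X_{k+1,\ell+\frac12}=X_{k+1,\ell}(\bar\alpha_kI+A_k)+X_kKX_k+Q,\\[2pt]
(X_{k+1,\ell+1}-X_{k+1,\ell})(\alpha_kI-A_k)=(2-\omega_k)\re\alpha_k\,(X_{k+1,\ell+\frac12}-X_{k+1,\ell}).
\end{cases}
\]
For real $\alpha_k$ this is the scheme of \cite{LJZ}, and for $\omega_k=0$ it is ADI. With
\[
t_k=1-\omega_k/2\in(0,1],\qquad G_k=(\alpha_kI-A_k)^{-1},
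\]
elimination of the half step yields
\begin{align}
X_{k+1,\ell+1}=X_{k+1,\ell}+2t_k\re\alpha_k\;G_k^*\,\calL_{X_k}(X_{k+1,\ell})\,G_k.
\label{eq:gadi}
\end{align}
We call a Hermitian matrix $X$ \emph{admissible} if $A-KX$ is stable and $\calR(X)\le0$.

\begin{algorithm}[H]
\caption{(Monotone Newton-GADI algorithm)}
\label{alg:basic}
Given an admissible matrix $X_0$, repeat the following for $k=0,1,\dots$.

Step 1. Choose $\alpha_k\in\bbC_+$ and $\omega_k\in[0,2)$, and set $X_{k+1,0}=X_k$.

Step 2. Perform any finite number $\ell_k\ge1$ of steps \eqref{eq:gadi}.

Step 3. Set $X_{k+1}=X_{k+1,\ell_k}$.
\end{algorithm}

\begin{lemma}
\label{lem:adm}
Let $X$ and $Y$ be Hermitian.

(i) If $\calR(X)\le0$ and $X\ge X_*$, then $X$ is admissible.

(ii) If $A-KX$ is stable and $\calL_X(Y)\le0$, then $Y\ge X_*$ and $Y$ is admissible.
\end{lemma}

\begin{proof}
(i) Put $E=X-X_*$, and let $(A-KX)x=\lambda x$ with $\re\lambda\ge0$. By \eqref{eq:err} with $Y=X$,
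\[
0\le2\re\lambda\;E[x]\le-\|B^*Ex\|^2.
\]
Hence $B^*Ex=0$ and $Sx=\lambda x$, which forces $x=0$.

(ii) The right-hand side of \eqref{eq:err} is negative semi-definite, so $Y\ge X_*$ by Lyapunov's theorem. By \eqref{eq:lin}, $\calR(Y)\le0$. Now apply (i).
\end{proof}

Taking $Y=X$ in (ii) shows that every admissible matrix dominates $X_*$. In particular, the stabilizing solution is unique.

\begin{remark}
\label{rem:start}
By Lemma \ref{lem:adm}(ii), one exact Newton step from any stabilizing Hermitian matrix gives an admissible $X_0$, and $\rank\calR(X_0)\le m$ by \eqref{eq:lin}. If this step leaves a Hermitian residual $R$, it is an exact step for the equation with $Q-R$ in place of $Q$. Our results then apply to that equation, provided it has a stabilizing solution. If $A+A^*\le-\delta I$ with $\delta>0$, then $X_0=(\|Q\|/\delta)I$ is admissible and no initial solve is needed.
\end{remark}

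The next proposition shows that the algorithm cannot break down, and that it obeys the same rank bound as low-rank ADI. The idea of keeping all Newton iterates in one Krylov space also appears in \cite{Pa}.

\begin{proposition}
\label{prop:mono}
In Algorithm \ref{alg:basic}, all matrices $X_{k+1,\ell}$, $0\le\ell\le\ell_k$, are admissible, and
\[
X_k=X_{k+1,0}\ge X_{k+1,1}\ge\dots\ge X_{k+1}\ge X_*,\qquad \calL_{X_k}(X_{k+1,\ell})\le0.
\]
Moreover, $\rank(X_0-X_k)\le(\ell_0+\dots+\ell_{k-1})\rank\calR(X_0)$.
\end{proposition}

\begin{proof}
Let $X_k$ be admissible, $a=\re\alpha_k$ and $C=c_{\alpha_k}(A_k)=I-2aG_k$. Since $G_kA_k=\alpha_kG_k-I$, every matrix $H$ satisfies
\begin{align}
2a\,(A_k^*G_k^*HG_k+G_k^*HG_kA_k)=C^*HC-H.
\label{eq:cayley}
\end{align}
Thus $H_\ell=\calL_{X_k}(X_{k+1,\ell})$ obeys $H_{\ell+1}=(1-t_k)H_\ell+t_kC^*H_\ell C$. As $H_0=\calR(X_k)\le0$, all $H_\ell$ are negative semi-definite. The first assertions follow from \eqref{eq:gadi}, Lemma \ref{lem:adm}(ii) and induction on $k$.

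For the rank, let $\beta_1,\beta_2,\dots$ be the shifts of the successive inner steps, and let $\mathcal W$ be the range of $\calR(X_0)$. Let $\calK_i$ be spanned by the vectors $\varphi(A_0^*)w$, where $w\in\mathcal W$ and $\varphi$ is strictly proper with denominator $\prod_{l\le i}(z-\bar\beta_l)$. Then $\dim\calK_i\le i\dim\mathcal W$ and $A_0^*\calK_i\subset\calK_i+\mathcal W$.

Suppose that after $i$ inner steps the ranges of $X_k-X_0$ and $Z=X_{k+1,\ell}-X_0$ lie in $\calK_i$. By \eqref{eq:lin} and
\[
\calR(X_0+Z)=\calR(X_0)+A_0^*Z+ZA_0-ZKZ,
\]
the range of $H_\ell$ lies in $\calK_i+\mathcal W$. So each $y$ in the range of the update \eqref{eq:gadi} satisfies $(\bar\beta_{i+1}I-A_k^*)y\in\calK_i+\mathcal W$. Since $A_k^*-A_0^*=(X_0-X_k)K$, the same is true with $A_0$ in place of $A_k$. Hence $y\in\calK_{i+1}$, which completes the induction.
\end{proof}

\subsection{Convergence analysis}

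We first determine the parameters for which the algorithm converges.

\begin{thm}
\label{thm:conv}
In Algorithm \ref{alg:basic}, put $\tau_k=\ell_k(2-\omega_k)\re\alpha_k/(1+|\alpha_k|^2)$. Then $X_k\to X_*$ if and only if $\sum_k\tau_k=\infty$ or $X_k=X_*$ for some $k$.
\end{thm}

\begin{proof}
By Proposition \ref{prop:mono}, the iterates decrease to a limit $X_\infty\ge X_*$ with $\calR(X_\infty)\le0$. By Lemma \ref{lem:adm}(i), $X_\infty$ is admissible, so the $A_k$ lie in a compact set of stable matrices. The singular values of $(1+|\alpha_k|^2)^{1/2}G_k$ are therefore bounded above and away from zero. By \eqref{eq:gadi}, there are constants $\gamma_1,\gamma_2>0$ such that
\[
\gamma_1\tau_k\min_\ell r_{k,\ell}\le\tr(E_k-E_{k+1})\le\gamma_2\tau_k\max_\ell r_{k,\ell},
\qquad r_{k,\ell}=-\tr\calL_{X_k}(X_{k+1,\ell}).
\]
As $k\to\infty$, we have $r_{k,\ell}\to-\tr\calR(X_\infty)$ uniformly in $\ell$. If $\sum\tau_k=\infty$, the left inequality gives $\calR(X_\infty)=0$, and so $X_\infty=X_*$.

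By \eqref{eq:err}, $r_{k,\ell}\le2\|A_k\|\tr E_k$. Hence $\tr E_{k+1}\ge(1-\gamma_3\tau_k)\tr E_k$ for some constant $\gamma_3$. If $\sum\tau_k<\infty$ and no $E_k$ vanishes, then $\tr E_k$ stays away from zero.
\end{proof}

To obtain a rate, we compare each Newton step with a step that involves only $S$. Define the \emph{effective step length}
\begin{align}
\theta_k=t_k-\frac{\|B^*(X_k-X_{k+1,1})B\|}{2\re\alpha_k}.
\label{eq:theta}
\end{align}
It is computed from the first inner iterate at the price of one $m\times m$ norm.

\begin{thm}
\label{thm:comp}
In Algorithm \ref{alg:basic}, let $\alpha=\alpha_k$ and $a=\re\alpha$. Then $0<\theta_k\le1$, and
\begin{align}
t_k\le\theta_k+\frac{\tr\big(B^*(E_k-E_{k+1})B\big)}{2a},\qquad
t_k\le\theta_k\Big(1+\frac{\|B^*E_kB\|}{2a}\Big).
\label{eq:loss}
\end{align}
Moreover, for all $x\in\bbC^n$ and $v\in\bbC^m$,
\begin{align}
E_{k+1}[x]\le(1-\theta_k)E_k[x]+\theta_k\Big(\|v\|^2+E_k\big[c_\alpha(S)x+e_\alpha(S)Bv\big]\Big).
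\label{eq:comp}
\end{align}
\end{thm}

\begin{proof}
Write $E=E_k$, $G=G_k$, $-\calR(X_k)=W^*W$ and $g=\|WGB\|^2$. By \eqref{eq:gadi} and Proposition \ref{prop:mono},
\begin{align}
E_k-E_{k+1}\ge X_k-X_{k+1,1}=2at_k\,G^*W^*WG,\qquad \theta_k=t_k(1-g).
\label{eq:dec}
\end{align}
This gives $\theta_k\le1$ and the first inequality in \eqref{eq:loss}.

For $x\in\bbC^n$ and $w\in\bbC^m$, put
\[
y=G(x+Bw),\qquad u=w-B^*Ey,\qquad x'=x-2ay.
\]
By \eqref{eq:err}, $A_k^*E+EA_k=-W^*W-EKE$. Since $x=(\alpha I-A_k)y-Bw$, it follows that
\begin{align*}
2\re(y^*Ex)&=2aE[y]+\|Wy\|^2+\|B^*Ey\|^2-2\re(y^*EBw)\\
&=2aE[y]+\|Wy\|^2+\|u\|^2-\|w\|^2.
\end{align*}
Inserting this in $E[x']=E[x]-4a\re(y^*Ex)+4a^2E[y]$, we obtain
\begin{align}
E[x']+2a\|u\|^2=E[x]+2a\big(\|w\|^2-\|WGx+WGBw\|^2\big).
\label{eq:energy}
\end{align}

The left-hand side of \eqref{eq:energy} is nonnegative. Let $b=\|B^*EB\|$. Take a unit vector $w$ with $\|WGBw\|^2=g$, and $x=\lambda Bw$ with $\lambda>0$. Then
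\[
2a(1+\lambda)^2g\le\lambda^2b+2a.
\]
Choosing $\lambda=2a/b$, or letting $\lambda\to\infty$ if $b=0$, gives $g\le b/(b+2a)$. This proves $\theta_k>0$ and the second inequality in \eqref{eq:loss}.

Now let $x$ and $v$ be given. Set $u_0=v/\sqrt{2a}$ and $y_0=(\alpha I-S)^{-1}(x+Bu_0)$, and choose $w=u_0+B^*Ey_0$. Because $A_k=S-KE$, we have $y=y_0$, $u=u_0$ and
\[
x'=c_\alpha(S)x+e_\alpha(S)Bv.
\]
By the Cauchy--Schwarz inequality,
\[
\|WGx+WGBw\|^2\le\big(\|WGx\|+\sqrt g\,\|w\|\big)^2\le\frac{\|WGx\|^2}{1-g}+\|w\|^2.
\]
Together with \eqref{eq:energy} and \eqref{eq:dec}, this yields
\[
\theta_k\big(E[x]-E[x']-\|v\|^2\big)\le2at_k\|WGx\|^2\le E[x]-E_{k+1}[x],
\]
which is \eqref{eq:comp}.
\end{proof}

\begin{remark}
For $v=0$, inequality \eqref{eq:comp} reads
\begin{align}
E_{k+1}\le(1-\theta_k)E_k+\theta_k\,c_\alpha(S)^*E_k\,c_\alpha(S).
\label{eq:linear}
\end{align}
The right-hand side is the GADI error recursion for a Lyapunov equation with coefficient $S$ and relaxation parameter $2(1-\theta_k)$. So, at any distance from $X_*$, the nonlinearity can do no more harm than additional relaxation. Minimizing the bracket in \eqref{eq:comp} over $v$ gives the update of \cite{MOR,RADI}, written for a negative semi-definite residual. We shall need $v\ne0$ to keep the additional relaxation under control.
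\end{remark}

The next lemma converts many partial steps into $\nu$ full steps.

\begin{lemma}
\label{lem:block}
Let $\nu\ge1$ be an integer. Suppose that $\alpha_k=\alpha$ for $p\le k<q$ and that $\sum_{k=p}^{q-1}\theta_k\ge3\nu$. If $x_i=c_\alpha(S)x_{i-1}+e_\alpha(S)Bv_i$ for $i=1,\dots,\nu$, then
\[
E_q[x_0]\le\sum_{i=1}^{\nu}\|v_i\|^2+E_p[x_\nu]+2^{-\nu}\max_{0\le i\le\nu}E_0[x_i].
\]
\end{lemma}

\begin{proof}
Put $H=\max_iE_0[x_i]$, and for $p\le k\le q$ let
\[
h_k(i)=E_k[x_i]-E_p[x_\nu]-\sum_{l>i}\|v_l\|^2.
\]
By monotonicity, $h_p(i)\le H$ and $h_k(\nu)\le0$. For $i<\nu$, \eqref{eq:comp} gives
\[
h_{k+1}(i)\le(1-\theta_k)h_k(i)+\theta_kh_k(i+1).
\]
Induction on $k$ shows that $h_k(i)\le2^{\nu-i}H\prod_{l=p}^{k-1}(1-\theta_l/2)$. Hence $h_q(0)\le2^\nu e^{-3\nu/2}H\le2^{-\nu}H$.
\end{proof}

\subsection{Parameter selection}

A compact set $\Omega\subset\bbC_-$ is called \emph{$M$-spectral for $S$} if
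\[
\|\psi(S)\|\le M\max_{z\in\Omega}|\psi(z)|
\]
for every rational function $\psi$ whose poles lie in $\bbC_+$. Necessarily $M\ge1$. If $S$ is diagonalizable, one may take its spectrum, with $M$ the condition number of an eigenvector matrix. If the numerical range of $S$ lies in $\bbC_-$, one may take that set, with $M=1+\sqrt2$ \cite{CP}. Cauchy's formula gives further choices from resolvent bounds. Only $\log M$ will enter the step count.

Let $\mu=\min_\Omega|\re z|$ and $a_0\ge\mu$. Put $s=\lfloor\log_2(a_0/\mu)\rfloor$ and $a_j=2^{-j}a_0$, so that $\mu\le a_s<2\mu$. For $0\le j\le s$, let $\calA_j$ be a list of $J_j\ge1$ shifts with real part $a_j$, repetitions allowed. Set
\[
C_j=\prod_{\alpha\in\calA_j}c_\alpha,\qquad D_j=\prod_{\alpha\in\calA_j}d_\alpha,\qquad J=\sum_{j=0}^sJ_j,\qquad J_{\max}=\max_jJ_j.
\]
We call $(\calA_0,\dots,\calA_s)$ a \emph{ladder for $\Omega$} if every $z\in\Omega$ has an index $i\le s$ such that
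\begin{align}
|C_i(z)|^2\le\tfrac12\qquad\text{and}\qquad|D_j(z)|^2\le\tfrac12\quad\text{for all }j\le i.
\label{eq:ladder}
\end{align}

\begin{proposition}
\label{prop:ladder}
Each of the following constructions gives a ladder for $\Omega$.

(a) Let $a_0\ge\max_\Omega|\re z|$. Choose a maximal subset $Y_j$ of $\{\im z:z\in\Omega,\ |\re z|\le a_j\}$ whose points are more than $a_j$ apart, and take $\calA_j=a_j+\ii Y_j$.

(b) Suppose that $|z|\le a_0$ and $|z|\le\sigma|\re z|$ on $\Omega$, where $\sigma$ is an integer. Let $\calA_j$ consist of $\sigma$ copies of the real shift $a_j$.
\end{proposition}

\begin{proof}
(a) Let $z\in\Omega$ and $x=|\re z|$, and choose $i$ with $a_i/2<x\le a_i$. For each $j\le i$, maximality provides $\alpha\in\calA_j$ with $|\im(z-\alpha)|\le a_j$. Then
\[
|d_\alpha(z)|^2\le\frac{x^2+a_j^2}{(x+a_j)^2+a_j^2}\le\frac12,
\]
and for $j=i$ also
\[
|c_\alpha(z)|^2\le\frac{(a_i-x)^2+a_i^2}{(a_i+x)^2+a_i^2}\le\frac5{13}.
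\]
All other factors have modulus at most one.

(b) Choose $i$ with $a_i/2<|z|\le a_i$. For $j\le i$ we have $|d_{a_j}(z)|^2\le|z|^2/(|z|^2+a_j^2)\le1/2$. Furthermore,
\[
1-|c_{a_i}(z)|^2=\frac{4a_i|\re z|}{|z-a_i|^2}\ge\frac{4a_i|z|}{\sigma(a_i+|z|)^2}\ge\frac8{9\sigma}.
\]
Thus $|C_i(z)|^2\le e^{-8/9}<1/2$.
\end{proof}

The algorithm below descends the ladder once.

\begin{algorithm}[H]
\caption{(Newton-GADI algorithm with ladder shifts)}
\label{alg:ladder}
Given an admissible $X_0$, a ladder, $\omega\in[0,2)$ and an integer $\nu\ge1$, set $k=0$. Let $\alpha$ run through $\calA_0$, then through $\calA_1$, and so on up to $\calA_s$. For each $\alpha$ do the following.

Step 1. Set $\Theta=0$.

Step 2. Compute $X_{k+1}$ as in Algorithm \ref{alg:basic}, with $\alpha_k=\alpha$, $\omega_k=\omega$ and any $\ell_k\ge1$.

Step 3. Add the number $\theta_k$ from \eqref{eq:theta} to $\Theta$, and increase $k$ by one.

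Step 4. If $\Theta<3\nu$, return to Step 2. Otherwise pass to the next shift.
\end{algorithm}

Its analysis needs a control that removes the slow modes at small cost.

\begin{lemma}
\label{lem:control}
Let $\beta_1,\dots,\beta_P\in\bbC_+$. For scalars $v_1,\dots,v_P$, define
\begin{align}
\psi_0=1,\qquad\psi_i=c_{\beta_i}\psi_{i-1}+v_ie_{\beta_i}\quad(1\le i\le P).
\label{eq:psi}
\end{align}

(i) For $z\in\bbC_-$ and all $i$, we have $|\psi_i(z)|^2\le1+\sum_l|v_l|^2/(2|\re z|)$.

(ii) The $v_i$ can be chosen so that $\psi_P=\prod_id_{\beta_i}$ and $\sum_i|v_i|^2\le\sum_i\re\beta_i$.
\end{lemma}

\begin{proof}
(i) By \eqref{eq:cde} and the Cauchy--Schwarz inequality, $|\psi_i|^2\le|\psi_{i-1}|^2+|v_i|^2/(2|\re z|)$.

(ii) We have $\psi_P=\prod_ic_{\beta_i}+\sum_iv_i\varphi_i$, where $\varphi_i=e_{\beta_i}\prod_{l>i}c_{\beta_l}$. These Takenaka--Malmquist functions are orthonormal on the imaginary axis for the measure $|dz|/2\pi$. Indeed, each has norm one, and on the axis $|c_\beta|=1$ and $c_\beta\overline{e_\beta}=-e_\beta$. So for $i<l$ the product $\varphi_i\overline{\varphi_l}$ extends analytically to $\bbC_-$ and is $O(z^{-2})$, and its integral vanishes.

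By dimension, the $\varphi_i$ span the strictly proper rational functions with denominator $\prod_i(z-\beta_i)$. The function $\prod d_{\beta_i}-\prod c_{\beta_i}$ is of this kind. We take its coefficients as the $v_i$. Then
\[
\sum_i|v_i|^2=\frac1{2\pi}\int_{-\infty}^\infty|1-f(\ii y)|^2\,dy,\qquad
f=\prod_i\frac{d_{\beta_i}}{c_{\beta_i}}=\prod_i\Big(1-\frac{\re\beta_i}{z+\bar\beta_i}\Big).
\]
On the axis $|f|\le1$, and hence $|1-f|^2\le2\re(1-f)$. Put $b=\sum_i\re\beta_i$. The function $1-f(z)-b/(z+1)$ is analytic for $\re z\ge0$ and is $O(z^{-2})$, so its integral over the axis is zero. Therefore
\[
\sum_i|v_i|^2\le\frac1\pi\int_{-\infty}^\infty\frac{b\,dy}{1+y^2}=b.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{thm}
\label{thm:main}
Let $X_0$ be admissible, let $\Omega$ be $M$-spectral for $S$, and take a ladder for $\Omega$ with $a_0\ge\|K\|\,\|X_0-X_*\|$. For $0<\varepsilon<1$, set
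\begin{align}
\kappa=\frac{Ma_0}{\mu},\qquad\nu=\Big\lceil\log_2\frac{3J^2\kappa^2}{\varepsilon}\Big\rceil.
\label{eq:nu}
\end{align}
Then Algorithm \ref{alg:ladder} stops after
\begin{align}
N\le\frac4{2-\omega}\,\big(2+\min\{m,\,4\nu J_{\max}\}\big)\,\nu J
\label{eq:N}
\end{align}
Newton steps, and $\|X_N-X_*\|\le\varepsilon\|X_0-X_*\|$. With $\ell_k=1$ for all $k$, the number $N$ is also the total number of GADI steps.
\end{thm}

\begin{proof}
Call the steps spent on one entry of the ladder a block, and call the blocks belonging to $\calA_j$ level $j$. Every block is finite, because \eqref{eq:loss} and $E_k\le E_0$ bound $\theta_k$ from below. Let level $j$ consist of the steps $k_j\le k<k_{j+1}$, so that $k_0=0$ and $k_{s+1}=N$.

\emph{Step 1: chaining the blocks.} Fix $j$. Go through the blocks of the levels $j,j-1,\dots,0$ in reverse order of execution, and write down the shift of each block $\nu$ times. This gives a sequence $\beta_1,\dots,\beta_P$. Define $\psi_i$ by \eqref{eq:psi}, and put $x_i=\psi_i(S)x$.

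Suppose that all $v_i$ vanish, or else that $x=B\xi$ for a unit vector $\xi$. Then the $x_i$ satisfy the recursion of Lemma \ref{lem:block}, with controls $0$ or $v_i\xi$, respectively. Applying that lemma to each block, from the last executed to the first, gives
\begin{align}
E_{k_{j+1}}[x]\le\sum_i|v_i|^2+M^2\|E_0\|\,\|x\|^2\Big(\max_\Omega|\psi_P|^2+J2^{-\nu}\max_i\max_\Omega|\psi_i|^2\Big).
\label{eq:chain}
\end{align}

\emph{Step 2: the final error.} Take $j=s$ and all $v_i=0$. Then $|\psi_i|\le1$ on $\Omega$ and $\psi_P=(C_0\cdots C_s)^\nu$. By \eqref{eq:ladder}, $|\psi_P|^2\le2^{-\nu}$ on $\Omega$. Hence
\[
\|E_N\|\le(J+1)2^{-\nu}M^2\|E_0\|\le\varepsilon\|E_0\|.
\]

\emph{Step 3: the budget left after level $j$.} Take $x=B\xi$. Choose the first $\nu J_j$ scalars $v_i$ by Lemma \ref{lem:control}(ii), and let the others be zero. Then
\[
\sum_i|v_i|^2\le\nu J_ja_j,\qquad\psi_P=(C_0\cdots C_{j-1}D_j)^\nu.
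\]
Let $z\in\Omega$ have the index $i$ in \eqref{eq:ladder}. If $i<j$ we use the factor $C_i$, and if $i\ge j$ we use the factor $D_j$. In both cases $|\psi_P(z)|^2\le2^{-\nu}$. By Lemma \ref{lem:control}(i), all $|\psi_i|^2$ are at most $1+\nu Ja_0/(2\mu)$ on $\Omega$. Since $\|E_0\|\,\|B\|^2\le a_0$, inequality \eqref{eq:chain} gives
\begin{align}
\|B^*E_{k_{j+1}}B\|
&\le\nu J_ja_j+2^{-\nu}M^2a_0\Big(1+J+\frac{\nu J^2a_0}{2\mu}\Big)\notag\\
&\le\nu J_ja_j+3\cdot2^{-\nu}J^2\kappa^2\,\nu\mu\le2\nu J_ja_j.
\label{eq:budget}
\end{align}
The last inequality uses \eqref{eq:nu} and $\mu\le a_j$.

\emph{Step 4: counting.} Put $b_j=\|B^*E_{k_j}B\|/(2a_j)$. Then $b_0\le1/2$, and $b_j\le2\nu J_{j-1}$ for $j\ge1$ by \eqref{eq:budget}. Let $\Theta_j$ be the sum of the $\theta_k$ over level $j$. We sum each inequality in \eqref{eq:loss} over this level. The traces telescope, and $\tr(B^*E_{k_j}B)\le2a_jmb_j$. Therefore
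\begin{align}
\Big(1-\frac\omega2\Big)(k_{j+1}-k_j)\le\Theta_j+b_j\min\{m,\Theta_j\}.
\label{eq:count}
\end{align}
In each block the sum of the $\theta_k$ is less than $3\nu+1\le4\nu$, so $\sum_j\Theta_j\le4\nu J$. Also $\sum_jb_j\le2\nu J$ and $\max_jb_j\le2\nu J_{\max}$. Summing \eqref{eq:count} over $j$ gives
\[
\Big(1-\frac\omega2\Big)N\le4\nu J+\min\{2m\nu J,\ 8\nu^2J_{\max}J\},
\]
which is \eqref{eq:N}.
\end{proof}

For sectors, neither complex shifts nor the numbers $\theta_k$ have to be computed.

\begin{corollary}
\label{cor:sector}
In the setting of Theorem \ref{thm:main}, let the ladder be that of Proposition \ref{prop:ladder}(b), so that $J=\sigma(s+1)$. Run Algorithm \ref{alg:basic} with $\omega_k=\omega$, any $\ell_k\ge1$, and
\[
\alpha_k=2^{-\lfloor k/p\rfloor}a_0,\qquad
p=\Big\lceil\frac4{2-\omega}\big(2+\min\{m,4\nu\sigma\}\big)\nu\sigma\Big\rceil.
\]
Then $\|X_N-X_*\|\le\varepsilon\|X_0-X_*\|$ for $N=p(s+1)$. For fixed $\sigma$ and $\omega$, we have $N=O(\min\{m,L\}L^2)$ with $L=\log(2\kappa/\varepsilon)$.
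\end{corollary}

\begin{proof}
Steps 1--3 above only require that each level involved splits into $\sigma$ consecutive blocks, with $\sum\theta_k\ge3\nu$ in each. Suppose that this holds for the levels before $j$. Then $b_j\le2\nu\sigma$. Inequality \eqref{eq:count} does not depend on the blocks, and with $k_{j+1}-k_j=p$ it forces $\Theta_j\ge4\nu\sigma$. Since $\theta_k\le1$, level $j$ splits in the required way. The error bound follows by induction. Finally, $\nu=O(L)$ and $s+1=O(L)$.
\end{proof}

Next we show that, for connected sets, no choice of parameters can improve the order $J\log(1/\varepsilon)$. The proof is a form of the classical capacity bound for Zolotarev numbers \cite{Go}.

\begin{thm}
\label{thm:lower}
Let $\Omega\subset\bbC_-$ be compact and connected. Let $J$ be the length of a ladder from Proposition \ref{prop:ladder}(a) with $a_0=\max_\Omega|\re z|$, and let $0<\varepsilon<1/4$. There is a diagonal matrix $A$ with eigenvalues in $\Omega$ such that the following holds for $K=Q=0$ and $X_0=I$. With any shifts, relaxation parameters and inner step counts, Algorithm \ref{alg:basic} needs at least
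\[
\frac{J-4}{600}\,\log\frac1{4\varepsilon}
\]
GADI steps to reduce the error by the factor $\varepsilon$.
\end{thm}

\begin{proof}
Let the eigenvalues of $A$ form a finite $\mu\sqrt\varepsilon$-net in $\Omega$. Here $X_*=0$, and $X_0=I$ is admissible. By \eqref{eq:gadi} and \eqref{eq:cayley}, the iterates are diagonal. A step with parameters $\alpha$ and $t$ multiplies the entry belonging to $\lambda$ by $1-t+t|c_\alpha(\lambda)|^2\ge|c_\alpha(\lambda)|^2$.

Suppose that $N$ GADI steps suffice, and let $r$ be the product of their $N$ functions $c_\alpha$. Then $|r|\le\sqrt\varepsilon$ on the net. By Cauchy's estimate, $|r'|\le1/\mu$ for $\re z\le-\mu$. Hence $|r|\le\rho:=2\sqrt\varepsilon<1$ on $\Omega$. The function
\[
U=\min\{1,\ \log|r|/\log\rho\}
\]
equals $1$ on $\Omega$ and $0$ on the imaginary axis. Since $r$ maps $\bbC_-$ onto the unit disc with multiplicity $N$, a change of variables gives
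\begin{align}
\iint_{\bbC_-}|\nabla U|^2=\frac{2\pi N}{\log(1/\rho)}.
\label{eq:dir}
\end{align}

Consider the pairs $(j,y)$ with $y\in Y_j$, omitting those with $j=0$ if $J_0\le4$. At least $J-4$ pairs remain. For each of them, $\Omega$ contains a point at distance at most $a_j$ from $\ii y$. It also contains a point at distance at least $2a_j$. For $j\ge1$ this holds because $\max_\Omega|\re z|=a_0\ge2a_j$. For $j=0$ it holds because $Y_0$ then has diameter greater than $4a_0$.

As $\Omega$ is connected, it meets every semicircle $z=\ii y+\ii Re^{\ii\phi}$, $0<\phi<\pi$, with $a_j\le R\le2a_j$. Along such a semicircle $U$ goes from $0$ to $1$ and back to $0$. Using $\int_0^\pi(\sin\phi)^{-1/2}d\phi\le2\pi$, we get
\[
4\le\Big(\int_0^\pi|\partial_\phi U|\,d\phi\Big)^2\le2\pi\int_0^\pi\sqrt{\sin\phi}\;|\partial_\phi U|^2\,d\phi.
\]
On the half-annulus $T_{j,y}$ formed by these semicircles we have $\sin\phi\le|\re z|/a_j$. Integration with respect to $dR/R$ therefore gives
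\begin{align}
\iint_{T_{j,y}}\sqrt{|\re z|/a_j}\;|\nabla U|^2\ge\frac{2\log2}\pi.
\label{eq:ann}
\end{align}

For fixed $j$, a point $z$ lies in at most four of the sets $T_{j,y}$, and in none unless $|\re z|\le2a_j$. So the weights in \eqref{eq:ann}, summed over all pairs, are at most $4\sqrt2/(1-2^{-1/2})<20$ at every point. With \eqref{eq:dir} we obtain
\[
(J-4)\,\frac{2\log2}\pi\le\frac{40\pi N}{\log(1/\rho)}.
\]
Since $\log(1/\rho)=\frac12\log\frac1{4\varepsilon}$ and $40\pi^2/\log2<600$, the claim follows.
\end{proof}

\begin{remark}
\label{rem:opt}
Let $\Omega$ be connected and $M$-spectral for $S$, with $\max_\Omega|\re z|\ge\|K\|\,\|X_0-X_*\|$. Then the same ladder serves in Theorems \ref{thm:main} and \ref{thm:lower}. Assume $J\ge5$, which holds whenever $a_0\ge16\mu$, and let $\varepsilon\le\min\{1/16,1/(J\kappa)\}$. The bound \eqref{eq:N} for the Riccati equation is then $O(mJ\log(1/\varepsilon))$. On the other hand, one Lyapunov equation with spectrum in $\Omega$ can require $J\log(1/\varepsilon)/6000$ steps. The two counts differ by a factor $O(m)$, with a constant that depends only on $\omega$.
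\end{remark}

\begin{remark}
The rule $\alpha_k=\|A_k\|$ of \cite{LJZ} does not have this property. Take $A=\operatorname{diag}(-1,-\Lambda)$ with $\Lambda>1$, $K=Q=0$ and $X_0=I$. Each GADI step multiplies the first diagonal entry by at least $(\frac{\Lambda-1}{\Lambda+1})^2$. So at least $\frac{\Lambda-1}4\log(1/\varepsilon)$ steps are needed, whereas Corollary \ref{cor:sector} gives $O(\log^2(2\Lambda/\varepsilon))$.
\end{remark}

\section{Examples}
\label{sec:ex}

The following examples are worked out analytically. The first shows that the shifts can be found without knowing $X_*$.

\begin{example}
Let $A=A^*<0$, as for a discretized diffusion operator, and let $Q\ge qI$ with $q>0$. By Remark \ref{rem:start}, $X_0=\xi I$ is admissible for $\xi=\frac12\|Q\|\,\|A^{-1}\|$, and $0\le X_*\le\xi I$. Put
\[
\mu=\frac q{4\xi},\qquad h=\|K\|\xi+\mu,\qquad a_0=\|A\|+4h.
\]
Since $S^*X_*+X_*S\le-qI$, for $\re z\ge-\mu$ we have
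\[
2\re\big(x^*X_*(zI-S)x\big)\ge\frac q2\|x\|^2.
\]
Hence $\|(zI-S)^{-1}\|\le1/\mu$ in this half-plane. The same bound holds at distance at least $h$ from $[-\|A\|,0]$, because $\|S-A\|\le h-\mu$. By Cauchy's formula, the rectangle
\[
\Omega=\{z:\ -\|A\|-2h\le\re z\le-\mu,\ |\im z|\le h\}
\]
is $M$-spectral for $S$ with $M=a_0/\mu$. Corollary \ref{cor:sector} applies with $\sigma=\lceil1+h/\mu\rceil$.

Suppose that $\|K\|$, $\|Q\|$, $1/q$ and $\|A^{-1}\|$ stay bounded under mesh refinement, while $\|A\|\to\infty$. Then $\sigma$ stays bounded. The total number of GADI steps is $O(m\log^2(\|A\|/\varepsilon))$, and it is $O(\log^3(\|A\|/\varepsilon))$ regardless of the number of inputs.
\end{example}

\begin{example}
The third test problem of \cite{LJZ} has a tridiagonal matrix $A$ with diagonal $-4+8\ii$ and off-diagonals $-1\mp r$, where $r=1/(2n+2)$. Its other data are $K=I+\Pi$ and $Q=\Pi/10$, where $\Pi$ projects onto the first coordinate. Since $A+A^*\le-4I$, the matrix $X_0=I/40$ is admissible. Thus $0\le X_*\le I/40$, and
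\[
S=(-4+8\ii)I+\Delta,\qquad\|\Delta\|\le2.05,\qquad\|B^*E_kB\|\le0.05.
\]
Take $\alpha_k=4+8\ii$, $\omega_k=0$ and $\ell_k=1$. Then $\theta_k\ge160/161$ by \eqref{eq:loss}, and $c_{\alpha_k}(S)=\Delta(\Delta-8I)^{-1}$. By \eqref{eq:linear},
\[
\|E_{k+1}\|\le\Big(\frac1{161}+\Big(\frac{2.05}{5.95}\Big)^2\Big)\|E_k\|\le\frac18\|E_k\|.
\]
For every $n$, nine GADI steps in total therefore reduce the error by more than $10^8$.
\end{example}

\begin{example}
Connectedness cannot be dropped from the comparison with Lyapunov equations in Remark \ref{rem:opt}. Let $n=m=1$, $A=-\mu$ with $0<\mu<1$, $K=1$, $Q=0$, $X_0=1$ and $\Omega=\{-\mu,-1\}$. Two ADI steps solve any Lyapunov equation whose coefficient is diagonalizable with spectrum in $\Omega$. However, $\calL_{X_k}(X_{k+1})\le0$ gives
\[
X_{k+1}\ge\frac{X_k^2}{2(\mu+X_k)}\ge\frac{X_k}4\qquad\text{as long as }X_k\ge\mu.
\]
So for $\varepsilon\le\mu$, every choice of parameters needs at least $\log_4(1/\mu)$ steps.
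\end{example}

\section{Conclusion}
\label{sec:concl}

When the warm-started Newton-GADI method begins at a stabilizing matrix with negative semi-definite residual, it needs no control of the inner accuracy. One inner step per Newton step, with shifts that descend a ladder for a spectral set of the optimal closed loop, gives the total bound \eqref{eq:N}. Under the conditions of Remark \ref{rem:opt}, this is the worst-case cost of a single Lyapunov equation up to a factor $O(m)$.

The analysis is in exact arithmetic, and its constants have not been optimized. It does not cover inner iterations that are restarted from zero. We do not know whether the factor $\min\{m,4\nu J_{\max}\}$ in \eqref{eq:N} can be replaced by an absolute constant.

\end{document}
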